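# The Price of Age-Agnostic Cyclic Scheduling with Generate at Will Status Updates Is Between 1.62 and 1.64

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to within 1.2%, the worst-case factor by which the weighted sum age of information (AoI) grows when a server ignores the ages of its sources. The setting is a single-server generate-at-will system that is work-conserving, non-preemptive and error-free. The number of sources and their weights are arbitrary, and the service times are independent, with source-dependent distributions of finite variance. We prove that for every causal age-aware scheduler, there is a fixed cyclic pattern under which the mean AoI of every source is at most 1.64 times as large. For the weighted sum, a pattern attaining the factor $1.64(1+\varepsilon)$ in expectation is built from the first two moments of the service times by solving one scalar equation and sorting. Conversely, for every number of sources $N\ge3$, there is a system in which all age-agnostic schedulers lose a factor above 1.621. We also show that the additive loss of cyclic scheduling is at most the largest mean residual service time, and that this bound is sharp when $N$ is unrestricted.

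## I. Introduction

A base station that monitors many sources over one channel must repeatedly decide which source to poll. In the generate-at-will (GAW) model, the polled source takes a fresh sample and occupies the channel for a random service time whose distribution depends on the source. The usual objective is the weighted sum of the mean ages of information (AoI), called the system AoI.

An *age-aware* scheduler may react to the realized service times. An *age-agnostic* scheduler fixes its polling sequence in advance. Gamgam, Akar and Ulukus [1] advocate cyclic age-agnostic schedulers (C-GAW), which repeat a finite pattern, take $O(1)$ time per decision, and have a system AoI that depends on only two moments of each service time. They find the best pattern for two sources and give a search heuristic for more. They also observe numerically that this heuristic is close to an age-aware index policy in slotted scenarios.

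The case for cyclic scheduling therefore rests on a question that [1] leaves unanswered: how much can it lose against the *optimum* age-aware scheduler in a general heterogeneous system? That scheduler knows the full distributions and solves an $N$-dimensional semi-Markov decision problem, so it is not available for direct comparison.

We answer this question in the model of [1], which has independent service times and no idling, preemption or packet errors. The contributions are as follows.

- For any $N$, every causal scheduler is matched within a factor 1.64 by one cyclic pattern, for all sources simultaneously (Theorem 1). For the system AoI, an explicit Random Phase (RP) algorithm attains the factor $1.64(1+\varepsilon)$ in expectation.
- For every $N\ge3$, the factor cannot be lowered to 1.621, even with aperiodic or randomized age-agnostic schedulers (Theorem 2).
- The additive loss is at most $\max_n \mathbb E[S_n^2]/(2\mathbb E[S_n])$, where $S_n$ is the service time of source-$n$. No smaller multiple of this quantity works for all $N$ (Theorem 3). Hence cyclic scheduling is asymptotically optimum in large networks with comparable weights and comparable service time moments.

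Section II reviews related work and Section III describes the model. Section IV derives constraints that all causal schedulers obey. Section V presents the RP algorithm, and Section VI proves the factor 1.64. Section VII gives the worst-case examples and the additive bound. Section VIII concludes.

## II. Related Work

With equal weights and a common service time distribution, maximum-age-first scheduling is optimum [2]. It reduces to round robin, so in that case the ages are not needed to choose a source.

For heterogeneous sources, constant-factor guarantees for age-agnostic policies have mostly come from stationary randomized scheduling. The factor is 2 for unit slots with packet errors [3]. For general service times and random arrivals, Saurav and Vaze [4] obtain a factor of 4 or more, depending on the arrival variability, and Saurav [5] obtains 3 for Poisson arrivals. Zhao, Tripathi and Kadota [6] obtain a factor below 3 for multi-packet updates that may be interleaved. These models differ from ours, but they provide the closest guarantees known to us.

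Cyclic schedulers are designed for unit service times in [7]. For heterogeneous service times and general $N$, the constructions of [1] and [8] are heuristics.

With deterministic service times, the problem is closely related to data broadcast. For unit lengths there is a 9/8-approximation [9] and an approximation scheme [10]. For non-uniform lengths, Kenyon and Schabanel [11] prove strong NP-hardness and give a 3-approximation. Feedback has no value in these deterministic models.

We use several existing ideas. The rates in the RP algorithm follow the square-root rule [12] in its Lagrangian form [9], [11], and merging periodic streams by virtual time is standard in broadcast scheduling [13]. Deriving constraints on all policies from test functions is the achievable-region method [14]. Inequality (6) below has the form of Queyranne's single-machine inequalities [15]. The ratio we study is an adaptivity gap in the sense of [16]. The main new steps are the family of inequalities in Lemma 1(b) and the rate transformation in Lemma 4.

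## III. System Model

There are $N$ sources with weights $w_n>0$ that sum to one. The service time $S_n\ge0$ of source-$n$ has mean $s_n>0$, second moment $q_n<\infty$ and variance $v_n$. We write

$$\rho_n=q_n/s_n,\qquad \bar s=\sum_n w_ns_n .$$

At the $i$th scheduling instant, the server polls source-$I_i$. A fresh sample is delivered after a service time $X_i$, and the next scheduling instant follows at once.

A scheduler is *causal*, or age-aware, if $I_i$ depends only on the past and on independent randomization. Given this information, $X_i$ is distributed as $S_{I_i}$. A scheduler is *age-agnostic* if the whole sequence $(I_i)$ is drawn in advance. It is *cyclic* if that sequence repeats a fixed finite pattern containing every source.

Let $\Delta_n(t)$ be the AoI of source-$n$, and let $D_{n,i}$ be its value at the $i$th scheduling instant. We take $D_{n,1}=0$. Then

$$D_{n,i+1}=D_{n,i}\mathbf 1\{I_i\ne n\}+X_i. \tag{1}$$

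The mean AoI of source-$n$ and the system AoI under a scheduler $\pi$ are

$$A_n^\pi=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t\Delta_n,\qquad J^\pi=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t\sum_n w_n\Delta_n .$$

Let $J^*\le J_{\rm ag}\le J_{\rm cyc}$ be the infima of $J^\pi$ over causal, age-agnostic and cyclic schedulers, respectively. A *rate vector* is a vector $g$ with positive entries and $\sum_n g_ns_n=1$.

We use one result from [1, Sec. IV]. Suppose source-$n$ appears $K_n$ times in a pattern $P$, and put $\ell=\sum_mK_ms_m$. Let $\tau_{n,j}$ be the mean time from the start of its $j$th appearance to the start of the next. Then $J^P=\sum_n w_nA_n^P$, where

$$2A_n^P=2s_n+\frac1\ell\Big(\sum_{j=1}^{K_n}\tau_{n,j}^2+\sum_mK_mv_m\Big). \tag{2}$$

## IV. Analytical Method

We summarize a causal scheduler by its polling rates $f_n$ and by numbers $e_n$, which measure how old source-$n$ is when other sources begin service. Part (b) of the next lemma says that a small $e_n$ requires frequent polling. Part (c) limits the total mean service time of the sources with small $e_n$.

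**Lemma 1.** *Let $\pi$ be causal with $J^\pi<\infty$. There are a rate vector $f$ and numbers $e_n\ge0$ such that, with*

$$u_n=f_ns_n,\qquad Q=\sum_m u_m\rho_m,\qquad a_n=s_n+\tfrac12(Q+e_n),$$

*the following hold.*

*(a) We have $a_n\le A_n^\pi$ for every $n$, and $\sum_nw_na_n\le J^\pi$.*

*(b) For every $\alpha\in[0,1]^N$ and every $n$,*

$$\frac1{f_n}\Big(\sum_mu_m\alpha_m\Big)^2\le e_n+\sum_mu_m\alpha_m^2\rho_m .$$

*(c) For every convex nonincreasing $\psi:[0,\infty)\to[0,\infty)$,*

$$\sum_ns_n\psi(e_n+s_n)\le\frac12\int_0^\infty\psi(z)\,dz .$$

*Proof.* We first control the boundary terms. For a horizon $t$, let $\nu$ be the first index with $L:=X_1+\dots+X_\nu\ge t$. The event $\{i\le\nu\}$ is known at the $i$th scheduling instant. Since $\sum_{i\le\nu}\min(X_i,1)\le t+1$, we have $\mathbb E\nu=O(t)$. For every $x>0$,

$$\mathbb EX_\nu^2\le x^2+\mathbb E\nu\cdot\max_n\mathbb E\big[S_n^2\mathbf 1\{S_n>x\}\big],$$

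so $\mathbb EX_\nu^2=o(t)$.

The AoI has unit slope and only downward jumps. Therefore $\Delta_n(t^-)^2\le2\int_0^t\Delta_n$, and the right side has mean $O(t)$. By the Cauchy–Schwarz inequality, each of $L-t$, $D_{n,\nu+1}$ and $\int_t^L\Delta_n$ has mean $o(t)$.

*(a)* The area under $\Delta_n$ during the $i$th service is $D_{n,i}X_i+X_i^2/2$. The ratios below are thus bounded, and we choose a sequence of horizons along which they all converge:

$$f_m=\lim\frac1t\,\mathbb E\sum_{i\le\nu}\mathbf 1\{I_i=m\},\qquad y_{nm}=\lim\frac1t\,\mathbb E\sum_{i\le\nu}D_{n,i}\mathbf 1\{I_i=m\}.$$

Then $\sum_m f_ms_m=1$, and the expected time average of $\Delta_n$ converges along this sequence to $\sum_ms_my_{nm}+Q/2$. Summing (1) over $i\le\nu$ gives $y_{nn}=1$. Hence (a) holds with

$$e_n=2\sum_{m\ne n}s_my_{nm}. \tag{3}$$

*(b)* For $\theta>0$, let $h(x)=x^2-(x-\theta)_+^2$. For $x,x'\ge0$ and $\alpha\in[0,1]$,

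$$h(x)\ge2\theta x-\theta^2,\qquad h(x+x')\le h(x)+2xx'+h(x'), \tag{4}$$

$$h(x)\le\alpha^2x^2+2\theta(1-\alpha)x. \tag{5}$$

The first inequality in (4) is immediate, and the second is the superadditivity of $(x-\theta)_+^2$. For $x\ge\theta$, inequality (5) reads $(\alpha x-\theta)^2\ge0$. For $x\le\theta$, it follows from $(1+\alpha)x\le2\theta$.

Apply the second inequality in (4) to (1), sum over $i$, and drop $h(D_{n,\nu+1})\ge0$. This gives

$$\sum_{i\le\nu}h(D_{n,i})\mathbf 1\{I_i=n\}\le\sum_{i\le\nu}\Big(2D_{n,i}X_i\mathbf 1\{I_i\ne n\}+h(X_i)\Big).$$

Bound the left side by the first inequality in (4), and bound $h(X_i)$ by (5) with $\alpha=\alpha_{I_i}$. Taking expectations and limits yields

$$2\theta-\theta^2f_n\le e_n+\sum_mu_m\alpha_m^2\rho_m+2\theta\Big(1-\sum_mu_m\alpha_m\Big).$$

Taking $\alpha\equiv1$ and $\theta\to\infty$ shows that $f_n>0$. Optimizing over $\theta$ gives (b).

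*(c)* For $n\ne m$, the sequence $\min(D_{n,i},D_{m,i})$ obeys (1) with the indicator $\mathbf 1\{I_i\notin\{n,m\}\}$. Sum this recursion, bounding the minimum by $D_{n,i}$ when $I_i=m$ and by $D_{m,i}$ when $I_i=n$. We obtain $y_{nm}+y_{mn}\ge1$. Put $Y_n=e_n+s_n$. By (3), every set $\mathcal M$ of sources satisfies

$$\sum_{n\in\mathcal M}s_nY_n\ge\Big(\sum_{n\in\mathcal M}s_n\Big)^2. \tag{6}$$

Relabel the sources so that $Y_1\le\dots\le Y_N$. Let $\sigma_k=s_1+\dots+s_k$ and $Z_k=\sigma_{k-1}+\sigma_k$. Since $\sum_{j\le k}s_jZ_j=\sigma_k^2$, inequality (6) shows that all partial sums of $s_k(Y_k-Z_k)$ are nonnegative.

Let $\psi'$ be the right derivative. The numbers $-\psi'(Y_k)$ are nonnegative and nonincreasing in $k$. Convexity and summation by parts give

$$\sum_ks_k\big(\psi(Z_k)-\psi(Y_k)\big)\ge\sum_k\big(-\psi'(Y_k)\big)\,s_k(Y_k-Z_k)\ge0 .$$

Finally, Jensen's inequality gives $s_k\psi(Z_k)\le\frac12\int_{2\sigma_{k-1}}^{2\sigma_k}\psi$. Summing over $k$ proves (c). ∎

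## V. Random Phase (RP) Scheduling Algorithm

Given positive integers $K_1,\dots,K_N$, draw independent phases $U_n$ uniformly from $[0,1)$. Give source-$n$ the marks $(U_n+j)/K_n$ for $0\le j<K_n$. The *random phase pattern* lists the owners of all marks in increasing order of the marks. The phases are drawn once, offline.

For a rate vector $g$, define

$$B_n(g)=s_n+\frac1{2g_n}+\frac12\sum_mg_mq_m .$$

**Lemma 2.** *With $g_n=K_n/\ell$, the random phase pattern $P$ satisfies*

$$\mathbb E\,A_n^P\le B_n(g)-\tfrac12g_ns_n^2\quad\text{for all }n. \tag{7}$$

*Moreover, for every rate vector $g$, some fixed pattern $P$ has $A_n^P\le B_n(g)$ for all $n$.*

*Proof.* View $[0,1)$ as a circle and condition on $U_n$. Consider the arc between two consecutive marks of source-$n$. The numbers of marks of the other sources in this arc are independent. The number for source-$m$ has mean $r=K_m/K_n$ and takes only the values $\lfloor r\rfloor$ and $\lceil r\rceil$, so its variance is at most $r$. Hence $\tau_{n,j}$ has mean $\ell/K_n$, and

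$$\mathbb E\sum_j\tau_{n,j}^2\le\frac{\ell^2}{K_n}+\sum_{m\ne n}K_ms_m^2 .$$

Substituting into (2) gives (7).

For a general $g$, choose the $K_n$ so that the ratios $K_n/\ell$ are close enough to $g_n$ to give $\mathbb EA_n^P<B_n(g)$ for all $n$. The random pattern has finitely many outcomes $P^k$, with probabilities $p_k$, and all have mean duration $\ell$.

Concatenate $\lceil Mp_k\rceil$ consecutive copies of each $P^k$. The number of gaps that cross from one block of copies to the next is independent of $M$, and each has mean length at most $2\ell$. By (2), the mean AoI of source-$n$ under the concatenation tends to $\mathbb EA_n^P$ as $M\to\infty$. A large $M$ proves the claim. ∎

We now minimize $\sum_nw_nB_n(g)$. For $\lambda<\min_n\rho_n$, every rate vector satisfies

$$\sum_n\Big(\frac{w_n}{g_n}+g_nq_n\Big)=\lambda+\sum_n\Big(\frac{w_n}{g_n}+g_n(q_n-\lambda s_n)\Big). \tag{8}$$

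The right side is minimized term by term at $g_n^*=\sqrt{w_n/(q_n-\lambda s_n)}$. The sum $\sum_n g_n^*s_n$ increases from $0$ to $\infty$ over the allowed range of $\lambda$, so exactly one $\lambda$ makes $g^*$ a rate vector. For that $\lambda$,

$$B^*:=\min_g\sum_nw_nB_n(g)=\bar s+\frac\lambda2+\sum_n\sqrt{w_n(q_n-\lambda s_n)}. \tag{9}$$

**Algorithm 1 (RP).** The inputs are $w_n,s_n,q_n$ and $\varepsilon>0$.

1. Solve $\sum_ng_n^*s_n=1$ for $\lambda$.
2. Set $K_n=\lceil g_n^*/(\varepsilon\min_mg_m^*)\rceil$.
3. Output the random phase pattern.

Each $K_n/\ell$ is within a factor $1+\varepsilon$ of $g_n^*$. By (7), the output satisfies

$$\mathbb E\,J^P\le(1+\varepsilon)B^*. \tag{10}$$

The pattern size is $K\le N\big(1+\varepsilon^{-1}\max_n g_n^*/\min_n g_n^*\big)$. It can be large when the rates are widely spread. After step 1, the construction takes $O(K\log K)$ operations, and each scheduling decision takes $O(1)$.

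## VI. Comparison with the Optimum Age-Aware Scheduler

We transform the rates $f$ of a causal scheduler into rates $g$ suited to a cyclic one. Sources that the causal scheduler keeps very fresh through well-timed polls are polled more often, and the remaining sources are slowed down to make room. Lemma 1(c) ensures that the first group uses little channel time.

Fix the constants

$$\gamma=1.64,\qquad b=2.178,\qquad d=1.194,$$

$$c_0=1-\frac1{36b}=0.98724\ldots,\qquad c_1=\gamma^2\Big(1-\frac db\Big)=1.21513\ldots$$

For $z\ge0$ and $r\in[0,1]$, define

$$H(z)=c_0+c_1z,\qquad \phi(z)=\Big(\frac{bH(z)}{1+\gamma^2z}-(b-1)\Big)_+,\qquad \chi(r)=\big(1-\sqrt{1-r}\big)^2 .$$

The function $\chi$ is convex and increasing, with $\chi(0)=0$.

**Lemma 3.** *The function $\phi$ takes values in $[0,1)$ and vanishes for large $z$. The functions $\psi_1=\phi/H$ and $\psi_2=\chi(\phi)/H$ are convex and nonincreasing, and*

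$$\frac12\int_0^\infty\psi_1<0.15,\qquad \frac12\int_0^\infty\psi_2<0.0345 .$$

*Proof.* Since $c_0>c_1/\gamma^2$, the expression inside the positive part is convex and decreasing. It equals $35/36$ at $z=0$ and tends to $1-d<0$. Thus $\phi$, $\chi(\phi)$ and $1/H$ are nonnegative, convex and nonincreasing. Products of such functions have the same three properties.

On the support of $\phi$, substitute $\phi=1-\xi^2$ with $1/6\le\xi\le1$. Then $\chi(\phi)=(1-\xi)^2$, and $H$ is a constant multiple of $(b-\xi^2)/(d-\xi^2)$. Therefore

$$\frac{dz}{2H}=\frac\xi{c_1}\Big(\frac1{d-\xi^2}-\frac1{b-\xi^2}\Big)d\xi .$$

Put

$$\Lambda(k)=\ln\frac{k-1/36}{k-1},\qquad F(k)=\frac{k+1}2\Lambda(k)-\sqrt k\,\ln\frac{(\sqrt k+1)(\sqrt k-1/6)}{(\sqrt k-1)(\sqrt k+1/6)} .$$

Integration by partial fractions gives

$$\frac12\int\psi_1=\frac{(b-1)\Lambda(b)-(d-1)\Lambda(d)}{2c_1},\qquad \frac12\int\psi_2=\frac{F(d)-F(b)}{c_1}.$$

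To within $10^{-4}$, we have $\Lambda(b)=0.6018$, $\Lambda(d)=1.7937$, $F(b)=-1.1431$ and $F(d)=-1.1021$. The two expressions are therefore below $0.149$ and $0.034$, respectively. ∎

The next lemma is the central step.

**Lemma 4.** *Let $f$, $e_n$ and $a_n$ be as in Lemma 1. There is a rate vector $g$ with $B_n(g)\le\gamma a_n$ for all $n$.*

*Proof.* Write $T_n=1/f_n$.

*Step 1: a family of test vectors.* For a scale $\theta>0$, define

$$z_n=\frac{e_n+s_n}\theta,\qquad r_n=\min\Big\{1,\frac{T_n}{\theta H(z_n)}\Big\},\qquad \alpha_n=\sqrt{1-r_n\phi(z_n)} .$$

Let

$$m_1=\sum_nu_n\alpha_n,\qquad m_2=\sum_nu_n\alpha_n^2,\qquad Q_\alpha=\sum_nu_n\alpha_n^2\rho_n .$$

Since $u_nT_n=s_n$, we have $u_nr_n\le s_n/(\theta H(z_n))$. Also $(1-\alpha_n)^2=\chi(r_n\phi(z_n))\le r_n\chi(\phi(z_n))$. Apply Lemma 1(c) to the functions $\theta^{-1}\psi_j(\cdot/\theta)$ and use Lemma 3:

$$1-m_2\le\sum_n\frac{s_n}\theta\psi_1(z_n)<0.15,\qquad 1-2m_1+m_2\le\sum_n\frac{s_n}\theta\psi_2(z_n)<0.0345 .$$

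The second bound says $m_1\ge(0.9655+m_2)/2$. Together with the arithmetic–geometric mean inequality, these bounds give, for every $\theta$,

$$m_2\ge0.85,\qquad m_1\ge0.90775,\qquad m_1^2\ge0.9655\,m_2. \tag{11}$$

*Step 2: choice of the scale.* The ratio $Q_\alpha/m_2$ is continuous in $\theta$ and at most $Q/0.85$. It equals $Q>0$ for small $\theta$, because then every $\phi(z_n)$ vanishes. By the intermediate value theorem, we can fix $\theta>0$ with

$$\theta=\gamma(\gamma-1)\,Q_\alpha/m_2. \tag{12}$$

Lemma 1(b), together with (11) and (12), now gives

$$T_n\le\frac{e_n+Q_\alpha}{m_1^2}\le\frac{e_n}{0.90775^2}+\frac{\theta}{0.9655\,\gamma(\gamma-1)}\le c_1e_n+c_0\theta. \tag{13}$$

For the last step, the two coefficients are below $1.214$ and $0.987$, respectively.

*Step 3: the new rates.* Set

$$\kappa_n=\gamma-(\gamma-1)\frac{\alpha_n^2}{m_2},\qquad g_n=\kappa_nf_n .$$

Since $b<0.85\gamma/(\gamma-1)=2.178125$, we have

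$$\kappa_n\ge\gamma\big(1-\alpha_n^2/b\big)>0. \tag{14}$$

Moreover $\sum_ng_ns_n=\gamma-(\gamma-1)=1$, so $g$ is a rate vector. By (12),

$$\sum_mg_mq_m=\gamma Q-(\gamma-1)\frac{Q_\alpha}{m_2}=\gamma Q-\frac\theta\gamma. \tag{15}$$

*Step 4: the new polling intervals.* Fix $n$, and put

$$V=\theta H(z_n),\qquad W=\theta(1+\gamma^2z_n).$$

Then $V\le W$, and (13) reads $T_n\le V-c_1s_n$. In particular $r_n=T_n/V$. By (14) and the definition of $\phi$,

$$\frac{g_n}\gamma\ge\frac{b-1}{bT_n}+\frac{\phi(z_n)}{bV}\ge\frac1W+\frac{b-1}b\Big(\frac1{T_n}-\frac1V\Big)\ge\frac1W+\frac{b-1}b\cdot\frac{c_1s_n}{V(V-c_1s_n)} .$$

Let $c_2=\gamma(2-\gamma)=0.5904$. We have $(b-1)c_1/b>0.65>c_2$ and $0<V-c_1s_n\le W-c_2s_n$. Hence

$$\frac{g_n}\gamma\ge\frac1W+\frac{c_2s_n}{W(W-c_2s_n)}=\frac1{W-c_2s_n}.$$

Since $W-c_2s_n=\theta+\gamma^2e_n+2\gamma(\gamma-1)s_n$, this means

$$\frac1{g_n}\le\frac\theta\gamma+\gamma e_n+2(\gamma-1)s_n. \tag{16}$$

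Adding $2s_n$ to the sum of (15) and (16) gives $2B_n(g)\le\gamma(2s_n+Q+e_n)=2\gamma a_n$. ∎

**Theorem 1.** *Consider any system of Section III. For every causal scheduler $\pi$ with $J^\pi<\infty$, there is a finite pattern $P$ such that*

$$A_n^P\le1.64\,A_n^\pi\qquad\text{for all }n=1,\dots,N.$$

*Moreover,*

$$J^*\le J_{\rm cyc}\le B^*\le1.64\,J^*,$$

*and the output of Algorithm 1 satisfies $\mathbb EJ^P\le1.64(1+\varepsilon)J^*$.*

*Proof.* Lemmas 1, 4 and 2 give a rate vector $g$ and a pattern $P$ with $A_n^P\le B_n(g)\le\gamma a_n\le\gamma A_n^\pi$ for all $n$. They also give $B^*\le\gamma\sum_nw_na_n\le\gamma J^\pi$, and we take the infimum over $\pi$. Lemma 2 applied to $g^*$ gives $J_{\rm cyc}\le B^*$. The last claim follows from (10). ∎

In particular, formula (9), which uses only two moments, determines the optimum age-aware system AoI within a factor 1.64.

**Remark (idling).** The first claim of Theorem 1 also holds when $\pi$ may wait between transmissions, provided the pattern may contain idle periods of a fixed length. Three changes are needed.

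1. In Lemma 1, treat each wait, cut off at the horizon, as a service of an extra source-$0$. Let $u_0$ be the fraction of time spent waiting. Add to $e_n$ twice the area under $\Delta_n$ accumulated during waits, per unit time. During a wait, $h(\Delta_n)$ grows by at most twice the accumulated area. The lemma therefore holds with $\sum_{m\ge0}u_m=1$, and with a term $\alpha_0=1$, $\rho_0=0$ included in (b).
2. In Lemma 4, include this term in $m_1$ and $m_2$. The proof is otherwise the same, and it assigns a fraction $\kappa_0u_0$ of the time to idling.
3. In Lemma 2, realize this fraction by a dummy source with deterministic service time $\delta$. This adds $\kappa_0u_0\delta/2$ to each $B_n$. For small $\delta$, the negative term in (7) absorbs it.

## VII. Worst-Case Examples

We first bound the system AoI of all age-agnostic schedulers, cyclic or not.

**Lemma 5.** *If the service times are bounded, then for every $\lambda\le\min_nv_n/s_n$,*

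$$2(J_{\rm ag}-\bar s)\ge\inf_g\sum_n\Big(\frac{w_n}{g_n}+g_nv_n\Big)\ge\lambda+2\sum_n\sqrt{w_n(v_n-\lambda s_n)},$$

*where $g$ ranges over rate vectors.*

*Proof.* The second inequality follows as in (8). For the first, by Fatou's lemma it suffices to bound the lower limit of the expected time average for each deterministic sequence $(I_i)$.

Take the longest prefix whose mean duration $\mu$ is at most $t-t^{2/3}$, and let it contain $k_n$ polls of source-$n$. By Hoeffding's inequality, it ends before time $t$ except with probability $e^{-\Omega(t^{1/3})}$. Its AoI area is always $O(t^2)$. Thus its expected area is, up to $o(1)$, a lower bound on the expected area over $[0,t]$.

Here $X_i$ is independent of $D_{n,i}$. The expected area for source-$n$ is therefore $\frac12\sum_mk_mv_m$ plus the area obtained when all service times equal their means. In the latter system, the sampling instants of source-$n$ cut $[0,\mu]$ into lengths $x_0,\dots,x_{k_n}$, and the area is

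$$\frac12\sum_jx_j^2+s_n(\mu-x_{k_n})\ \ge\ \frac{(\mu-s_n)^2}{2(k_n+1)}+s_n\mu-\frac{s_n^2}2 .$$

The inequality follows by completing the square in $x_{k_n}$ and applying Cauchy–Schwarz. Now use the rate vector $g_n=(k_n+1)/(\mu+\sum_ms_m)$, divide by $t$, and let $t\to\infty$. ∎

### A. Multiplicative Loss

**Theorem 2.** *For every $N\ge3$, the suprema over all $N$-source systems of Section III satisfy*

$$1.621<\sup\frac{J_{\rm ag}}{J^*}\le\sup\frac{J_{\rm cyc}}{J^*}\le1.64 .$$

*Proof.* The upper bound is Theorem 1. For the lower bound, let $\delta\to0$ in the following system, where each service time is either zero or the listed value.

| Source | Weight | Nonzero value | Its probability |
|---|---|---|---|
| $1$ | $0.9-\delta$ | $0.6/\delta$ | $\delta^2$ |
| $2$ | $0.1$ | $2$ | $0.02$ |
| $3,\dots,N$ | $\delta/(N-2)$ each | $1$ | $\delta$ |

Use Lemma 5 with $\lambda=1-\delta$. We have $\bar s\to0.004$, $v_1-\lambda s_1\to0.36$ and $v_2-\lambda s_2\to0.0384$. Hence

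$$\liminf_{\delta\to0}2J_{\rm ag}\ge1.008+2\sqrt{0.324}+2\sqrt{0.00384}>2.2703 .$$

Now consider a causal scheduler that works in rounds. It polls source-1 and then source-2. If the service time of source-2 is zero, it polls sources $3,\dots,N$ in turn until a nonzero service time occurs.

The rounds are i.i.d. Their mean length tends to $1.02$, and the expected sum of squared service times in a round is $0.36+0.08+0.98=1.42$. It remains to evaluate the terms $D_{n,i}X_i$ of the area in a round.

- For source-1, each such term is a source-1 service time, of mean $0.6\delta$, multiplied by an independent variable. Their expected total is $O(\delta)$.
- For source-2, the term from the poll of source-1 has mean $O(\delta)$. The term from its own poll has mean tending to $1.02\times0.04$. All later terms vanish, since its AoI is then zero.
- Each remaining source is refreshed in a round with probability bounded away from zero. Its mean AoI therefore stays bounded, while its weight tends to zero.

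Consequently,

$$\limsup_{\delta\to0}2J^*\le\frac{1.42}{1.02}+0.008<1.4002 .$$

Since $2.2703/1.4002>1.621$, a small $\delta$ proves the claim. ∎

### B. Additive Loss and Large Networks

The example above uses highly variable service times. The next theorem bounds the loss in terms of $\rho_{\max}=\max_n\rho_n$, uniformly in $N$. Let $G=\big(\sum_n\sqrt{w_ns_n}\big)^2$.

**Theorem 3.** *Every system of Section III satisfies*

$$\bar s+\frac G2\le J^*\le J_{\rm cyc}\le B^*\le\bar s+\frac G2+\frac{\rho_{\max}}2 .$$

*Over all such systems, with $N$ unrestricted,*

$$\sup\frac{J_{\rm cyc}-J^*}{\rho_{\max}}=\sup\frac{J_{\rm ag}-J^*}{\rho_{\max}}=\frac12 .$$

*Proof.* Lemma 1(b) with $\alpha\equiv1$ gives $a_n\ge s_n+1/(2f_n)$. By Cauchy–Schwarz, every rate vector satisfies $\sum_nw_n/g_n\ge G$, with equality when $g_n\propto\sqrt{w_n/s_n}$. Every rate vector also satisfies $\sum_ng_nq_n\le\rho_{\max}$. This proves the chain of inequalities, so both suprema are at most $1/2$.

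For sharpness, fix a small $\delta>0$ and an integer $M$ with $\beta:=\delta^2M\ge4/\delta$. Source-1 has weight $1-\delta$ and deterministic service time $\sigma=(1-\delta)/\beta$. Each of $M$ other sources has weight $\delta/M$ and a Bernoulli($\delta$) service time. Then $\rho_{\max}=1$ and $G=\beta(1+\sigma)^2\le\beta+3$.

Poll the $M$ sources in round robin order, and insert source-1 after each of their nonzero services. Under this scheduler, each source has mean AoI $s_n+\mathbb ET^2/(2\mathbb ET)$, where $T$ is its inter-sampling time. For source-1, $T=1+\sigma$. For the others, $T$ is $1+\sigma$ times a Binomial($M,\delta$) variable. Hence

$$2(J^*-\bar s)\le(1+\sigma)\big(1-\delta+\beta+\delta(1-\delta)\big)\le G+2\delta .$$

Now take any rate vector $g$, and put $u=g_1\sigma$.

- If $u\le\delta$, then $\sum_n(w_n/g_n+g_nv_n)\ge G+(1-\delta)^2$.
- If $u>\delta$, then the $M$ sources alone give $\sum_nw_n/g_n\ge\beta/(1-u)\ge\beta+4\ge G+1$.

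By Lemma 5, $2(J_{\rm ag}-J^*)\ge(1-\delta)^2-2\delta$. Letting $\delta\to0$ completes the proof. ∎

Suppose that $w_n\ge\omega/N$ and $s_n\ge s_{\min}$ for all $n$, for some $\omega,s_{\min}>0$. Then $G\ge\omega Ns_{\min}$, and Algorithm 1 satisfies

$$\frac{\mathbb EJ^P}{J^*}\le(1+\varepsilon)\Big(1+\frac{\rho_{\max}}{\omega Ns_{\min}}\Big).$$

## VIII. Conclusions

For error-free, non-preemptive, work-conserving GAW systems with independent heterogeneous service times, the worst-case price of age-agnostic scheduling lies between 1.621 and 1.64 for every $N\ge3$. The upper bound holds for all $N$ and for all sources simultaneously. For the system AoI, it is attained in expectation, up to a factor $1+\varepsilon$, by a pattern built from two moments. Over all $N$, the worst-case additive price is exactly $\rho_{\max}/2$.

We have not determined the exact multiplicative constant within this interval. Extensions to packet errors, random arrivals and multiple servers are also left open.
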